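# Trading Costly Pulls for Proxy Calls in Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many real observations can a generative model replace in best-arm identification? We study this question for bounded rewards that depend on the proxy in an arbitrary, unknown way. The learner may score $k$ arms on each arriving unit before pulling one of them, and may fine-tune the proxy as data accumulate. The answer is governed by a matrix $M$ that records which arms are uncertain on the same units, normalized by the gaps $\Delta_i$. As $\delta\to0$, on every instance whose leading means are bounded away from $0$ and $1$, the optimal number of pulls has order $(\operatorname{tr}(M)/k+\|M\|+\sum_i1/\Delta_i)\log(1/\delta)$. The trace is the control-variate oracle benchmark. That benchmark therefore limits the number of proxy calls, while the number of pulls can be smaller by a factor as large as the number of arms. We also show that fine-tuning a shared proxy of description length $d$ costs the geometric mean of $d$ and the proxy-free sample complexity, and that this price is unavoidable in the worst case. A single algorithm, `ROUTE`, attains both rates with finite-sample guarantees and stays correct however poor the proxy is. All results also hold for top-$m$ identification.

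**Key words:** best-arm identification, generative proxy, fine-tuning, control variates, adaptive experiments

## 1. Introduction

A decision maker looking for the best of $K$ alternatives pays for every real observation, while a generative model will score any alternative cheaply. Ma et al. (2026) pair each pull with one such score and use it as a control variate. For jointly Gaussian rewards and scores with correlations $\rho_i$, their algorithm `PROBE` needs about $\sum_i(1-\rho_i^2)/\Delta_i^2$ pulls, up to logarithmic factors. This matches an oracle that knows the correlations. They give no lower bound, and they ask how a proxy fine-tuned during the experiment would interact with variance-adaptive sampling.

Their two applications suggest that a proxy can do more than adjust a reward after the fact.

- **Recommendation Systems:** A model may be sure that a user will ignore most new items and be unsure about one. Showing that item teaches us the most. If different items are uncertain for different users, one stream of users can serve many items at once.
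- **Pricing Policy Selection:** An applicant may be certain to accept one rule's price, certain to reject a second, and undecided about a third. Each response also improves the acceptance model that all the rules share.

Both examples call for scoring several arms before the pull and for improving the scores online. Both also carry a risk. A model that is confidently wrong steers the experiment away from its own mistakes, so correctness cannot rest on the model.

We determine what these two abilities are worth. Let $\sigma_i^2(C)$ be the variance of arm $i$'s reward given the unit's context $C$, and define

$$
M_{ij}=\frac{\mathbb E[\sigma_i(C)\sigma_j(C)]}{\Delta_i\Delta_j},\qquad H=\sum_i\frac1{\Delta_i^2},\qquad H_1=\sum_i\frac1{\Delta_i}.\tag{1}
$$

Suppose that $k$ arms can be scored per unit, and that one of $e^d$ candidate models describes the conditional means and variances. For small $\delta$ and $d\le H\log(1/\delta)$, the minimax number of pulls has order

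$$
\Big(\frac{\operatorname{tr}M}{k}+\|M\|+H_1\Big)\log\frac1\delta+\sqrt{d\cdot H\log\frac1\delta},\tag{2}
$$

where $\|M\|$ is the largest eigenvalue of $M$.

### 1.1 Main Contribution

- In Section 2, we formulate identification with $k$ proxy calls per unit and a refinable proxy. The only assumption on rewards is boundedness.
- In Section 3, we design `ROUTE`. It assigns units to arms using a Perron eigenvector of the model's uncertainty matrix. It selects the model by estimated sampling cost and certifies the selection on fresh data.
- In Section 4.1, we prove that `ROUTE` is $\delta$-PAC and competes with every model in its family, including misspecified ones (Theorem 1).
- In Section 4.2, we show that the first three terms of (2) are necessary instance by instance (Theorem 2). The fourth is necessary in the minimax sense, whatever $k$ is (Theorem 3). These results answer the fine-tuning question of Ma et al. (2026) for bounded rewards and provide the top-$m$ extension that they propose.

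### 1.2 Related Work

**Identification with contexts.** Kato and Ariu (2021) and Russac et al. (2021) show that seeing a context before the pull can reduce sample complexity. They obtain asymptotically optimal algorithms in parametric models, with complexities given by max-min programs. Observing the context after or before choosing the arm corresponds to our endpoints $k=1$ and $k=K$. Degenne and Serré (2026) study optimal identification rates in general models. We give a closed form up to constants for every $k$, with finite-sample bounds on arbitrary context spaces. The term $H_1$ is familiar from variance-dependent identification (Lu et al. 2021).

**Uncertainty-guided sampling.** Sampling in proportion to a conditional standard deviation is Neyman allocation. It is used for treatment assignment by Hahn et al. (2011) and for label collection by Zrnic and Candès (2024). Ao et al. (2026) select which model judgments to audit, and Shi and Li (2026) use proxy outcomes before allocation in a fixed-budget design. In our problem many arms compete for each unit, and only a few can be scored.

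**Proxies that improve.** For a single estimand, Ye et al. (2025) optimize the split of labels between fine-tuning and bias correction. Mou et al. (2022) give non-asymptotic upper and lower bounds on the cost of learning the regression function. Splitting samples arm by arm would cost $\sum_i\sqrt{d\log(1/\delta)}/\Delta_i$, which exceeds the last term of (2) by up to $\sqrt K$. Lu et al. (2026) study multi-fidelity bandits in which a proxy's bias shrinks with use.

**Tools.** Our routing rule adapts resampled importance sampling, and identity (5) parallels the variance formula of Talbot et al. (2005). The estimator combines augmented inverse-probability weighting (Robins et al. 1994) with the balance heuristic (Veach and Guibas 1995). Exploring and then verifying follows Karnin (2016). The lower bounds use the change of measure of Kaufmann et al. (2016) and the classical device of hiding random values on many small atoms.

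## 2. Problem Formulation

### 2.1 BAI Baseline

There are $K\ge2$ arms with rewards $X_i\in[0,1]$ and means $p_i$. Let $p_{(1)}\ge\dots\ge p_{(K)}$ be the ordered means. For a given $1\le m<K$, the goal is to return the $m$ best arms. Best-arm identification (BAI) is the case $m=1$. The gaps are

$$
\Delta_i=\max\{p_i-p_{(m+1)},\;p_{(m)}-p_i\},\qquad \Delta_{\min}=p_{(m)}-p_{(m+1)}.
$$

An answer is *wrong* if some omitted arm is strictly better than some returned arm. An algorithm is *$\delta$-PAC* if, on every instance, it returns a wrong answer with probability at most $\delta$. We bound its number of pulls $T$ on instances with $\Delta_{\min}>0$. Without proxies, and with variances of constant order, the benchmark is $H\log(1/\delta)$.

Throughout, $\delta\le1/12$, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants.

### 2.2 BAI with $k$ Proxy Calls

Units have i.i.d. contexts $C\sim\mu$ in a standard Borel space. The law $\mu$ is known, so the mean of any score can be computed offline. The conditional laws of the rewards given $C$ are unknown and unrestricted. Each step has three parts.

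1. The learner chooses a *slate* of at most $k$ arms.
2. A unit arrives, and each arm in the slate is scored by one proxy call.
3. The learner pulls one arm from the slate and observes its reward.

For $k=1$ this is the protocol of Ma et al. (2026). Our algorithm chooses the arm from the $k$ scores alone. Our lower bounds hold even if the learner sees all of $C$ in the second part.

The matrix $M$ in (1) is positive semidefinite with nonnegative entries. For any such matrix, let

$$
V_k(M)=\frac1k\operatorname{tr}M+\Big(1-\frac1k\Big)\|M\|.
$$

This is within a factor of two of $\max\{\operatorname{tr}(M)/k,\|M\|\}$. The value $V_1(M)=\sum_i\mathbb E[\sigma_i^2]/\Delta_i^2$ is the oracle benchmark for the best possible control variate.

### 2.3 Online-Refined Proxies

A *model* $g$ answers a call on arm $i$ with a score $y_i(C)$ and a spread $s_i(C)\in[0,1]$. Scores are scaled so that $\mathbb E y_i^2\le1$, and they may be biased. A *prediction* for arm $i$ is any function $f=\operatorname{clip}_{[0,1]}(\alpha+\beta y_i)$ with $\alpha,\beta\in[-1,1]$.

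The spread is the model's report of its own error. The error it fails to report is

$$
e_i(g)=\min_f\ \mathbb E\Big[\big(\mathbb E[(X_i-f(C))^2\mid C]-s_i(C)^2\big)_+\Big].
$$

We write

$$
M^g_{ij}=\frac{\mathbb E[s_is_j]}{\Delta_i\Delta_j},\qquad E(g)=\sum_i\frac{e_i(g)}{\Delta_i^2}.
$$

The *true model*, with $y_i=\mathbb E[X_i\mid C]$ and $s_i=\sigma_i$, has $M^g=M$ and $E(g)=0$.

Fine-tuning selects from a countable family $\mathcal G$ with description lengths satisfying $\sum_ge^{-d(g)}\le1$. We include the null model $y=s=0$ with $d=1$; adding one to the other lengths makes room for it. As in any fine-tuning procedure, logged training units may be rescored offline by candidate models.

## 3. `ROUTE`: Routing by Online-Refined Uncertainty for Top-Arm Exploration

The core task is to estimate each $p_i$ in an active set $A$ to a prescribed accuracy $\varepsilon_i\in(0,1]$. In this section, sums over arms run over $A$.

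### 3.1 Routing Preliminaries

Fix a model and let $\Sigma_{ij}=\mathbb E[s_is_j]/(\varepsilon_i\varepsilon_j)$. Concatenating the Perron eigenvectors of the irreducible blocks of $\Sigma$ gives a vector $u>0$ with $\Sigma u\le\|\Sigma\|u$. With the convention $0/0=0$, set

$$
q_j=\frac{\Sigma_{jj}}{\operatorname{tr}\Sigma},\qquad z_j(c)=\frac{u_js_j(c)}{\varepsilon_jq_j}.
$$

If $q_j=0$, then $s_j=0$ almost surely and we take $z_j=0$.

A *routed unit* fills $k$ slots independently from $q$ and pulls the arm in one slot, chosen with probability proportional to its weight $z_j(C)$. If all weights vanish, or $\Sigma=0$, it pulls arbitrarily and discards the outcome. A *direct pull* of arm $i$ places $i$ in one slot, fills the others from $q$, and pulls $i$.

In either case, let $J_2,\dots,J_k$ be the arms in the slots that were not pulled, and record

$$
w_i=\frac{kq_iz_i(C)}{z_i(C)+\sum_{l=2}^kz_{J_l}(C)}.
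$$

Expectations involving $w_i$ refer to a direct pull. Given a prediction $f$, $B$ routed units, and $n$ direct pulls of arm $i$, define

$$
\hat p_i=\mathbb E f(C)+\sum_{\text{retained pulls of }i}\frac{X_i-f(C)}{n+Bw_i},\tag{3}
$$

$$
v_i(g,f,n)=\mathbb E\Big[\frac{(X_i-f(C))^2}{n+Bw_i}\Big].\tag{4}
$$

Computing (3) takes at most $k$ calls per unit.

**Proposition 1.** *The routing rule satisfies*

$$
\frac1{\varepsilon_i^2}\mathbb E\Big[\frac{s_i^2}{w_i}\Big]=\frac{\Sigma_{ii}}{kq_i}+\Big(1-\frac1k\Big)\frac{(\Sigma u)_i}{u_i}\le V_k(\Sigma).\tag{5}
$$

*For every model, prediction, and $\ell>0$, with probability at least $1-2e^{-\ell}$,*

$$
|\hat p_i-p_i|\le\sqrt{2\ell\,v_i(g,f,n)}+\frac{4\ell}{3n}.\tag{6}
$$

Inequality (5) holds for all arms at once, so they can share the same routed units.

### 3.2 The `ROUTE` Algorithm

For a failure probability $\eta\in(0,1)$, let

$$
\ell=\log\frac{8K\log_2(4/\min_i\varepsilon_i)}{\eta},\quad N_i=\frac{8\ell}{\varepsilon_i^2},\quad N=\sum_iN_i,\quad b_i=\Big\lceil\frac{20(\ell+\log(25/\varepsilon_i))}{\varepsilon_i}\Big\rceil.
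$$

Let $\mathcal F_i(g)$ contain the predictions whose coefficients are multiples of $1/\lceil\varepsilon_i^{-1/2}\rceil$. There are at most $25/\varepsilon_i$ of them.

Call $b_i,2b_i,4b_i,\dots$ the *levels* of arm $i$. For the current value of $B$ and a safety factor $\gamma\ge1$, define

$$
n_i^\gamma(g,f)=\min\{\text{levels }n:\ \gamma N_i\,v_i(g,f,n)\le1\},\qquad n_i^\gamma(g)=\min_{f\in\mathcal F_i(g)}n_i^\gamma(g,f).
$$

This is the number of direct pulls that arm $i$ needs in addition to the routed units. The estimates $\hat n_i^\gamma$ replace the expectation in (4) by an average over unrouted pulls of arm $i$. For logged pulls, $J_2,\dots,J_k$ are drawn afresh for each pull and each model.

**Algorithm 1: `Estimate`$(A,\varepsilon,\eta)$.** Start with $B=\sum_ib_i$.

1. **Train.** Pull each arm $b_i+\lceil BN_i/N\rceil$ times. Among the finitely many models with $d(g)\le B^2/N$, choose $\hat g$ minimizing $\sum_i\hat n_i^8(g)$.
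2. **Certify.** Take $b_i$ fresh pulls of each arm. On these, choose $f_i\in\mathcal F_i(\hat g)$ minimizing $\hat n_i^2(\hat g,f)$, and call the minimum $n_i$.
3. **Check.** If $\sum_in_i>70B$, double $B$ and return to step 1.
4. **Measure.** Using $\hat g$, take $B$ routed units and $n_i$ direct pulls of each arm. Return the estimates (3), computed with the predictions $f_i$.

**Algorithm 2: `ROUTE`$(\delta)$.** For $t=1,2,\dots$, make a fresh attempt as follows, and abandon it if it would exceed $2^t$ pulls.

1. **Explore.** Start with all arms active. For $r=1,2,\dots$:
   - Run `Estimate` on the active arms with accuracy $2^{-r}$ and $\eta=1/(20r^2)$. Record $\varepsilon_i^*=2^{-r}/4$ for these arms.
   - Compute order statistics and gaps $\hat\Delta_i$ from the latest estimates of all $K$ arms.
   - If $\hat p_{(m)}-\hat p_{(m+1)}\ge4\cdot2^{-r}$, end the exploration. Otherwise deactivate the arms with $\hat\Delta_i\ge10\cdot2^{-r}$, and end it if none remain.
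2. **Verify.** Run `Estimate`$([K],\varepsilon^*,\delta/(2t^2))$. If $m$ of the intervals $[\hat p_i-\varepsilon_i^*,\hat p_i+\varepsilon_i^*]$ lie strictly above all the others, return those arms. Otherwise start the next attempt.

**Remark 1 (Key design choices).** *Direct pulls.* These bound the weights in (3) and cover the contexts on which the model is overconfident.

*One selection criterion for all arms.* The training sample is too small to validate the selected model on each arm separately. It does control the sum of the direct pulls that the arms need, and certification then locates the arms that need more. This is how $d$ is paid for only once.

*Verification after exploration.* Arms with very different gaps may be uncertain on different units. Phased elimination measures them at different times and loses that overlap. Verification measures them together.

## 4. Sample Complexity

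### 4.1 $\delta$-PAC Analysis

Let

$$
R=\log_2\frac{24}{\Delta_{\min}},\qquad L=\log\frac{KR}{\delta},\qquad \bar L=\log\frac1\delta+R\log(KR).
$$

**Theorem 1.** *`ROUTE` is $\delta$-PAC. On every instance with $\Delta_{\min}>0$, and for every $g\in\mathcal G$,*

$$
\mathbb E[T]\lesssim\Big(\frac{\operatorname{tr}M^g}{k}+E(g)\Big)L+\big(\|M^g\|+H_1\big)\bar L+\sqrt{d(g)\,H\bar L}.\tag{7}
$$

The algorithm knows neither the gaps nor which model is best. The null model shows that $\mathbb E[T]\lesssim H\bar L$ in all cases.

*Proof sketch.* Certification and (6) give correctness for any selected model. For efficiency, suppose a model needs $n$ direct pulls on some arm. Training understates this need with probability at most $\exp(-\ell-Bn/(64N))$. These events are independent across arms, so the total understated need of $g$ is $O(N(d(g)+\ell)/B)$, simultaneously for all models. This is $O(B)$ for every candidate. By (5), a good model needs few direct pulls once $B\gtrsim\ell V_k(\Sigma)$, and it becomes a candidate once $B\ge\sqrt{d(g)N}$. Appendix A gives the full proof.

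### 4.2 Lower Bounds

Call an instance *interior* if $1/4\le p_{(m+1)}<p_{(m)}\le3/4$. Let $L_0=\log(1/(4\delta))\ge1$, and let $Q$ be the sum of the slate sizes, that is, the number of online proxy calls.

**Theorem 2.** *On every interior instance, every $\delta$-PAC algorithm, with slates of any size, satisfies*

$$
\mathbb E[T]\ge L_0\max\Big\{\frac{\|M\|}{20},\frac{H_1}{4}\Big\},\qquad \mathbb E[Q]\ge L_0\frac{\operatorname{tr}M}{20}.
$$

*In particular, if $\mathbb E[Q]\le k\,\mathbb E[T]$, then $\mathbb E[T]\ge(V_k(M)+H_1)L_0/44$.*

Together with Theorem 1, this determines the complexity of each instance.

**Corollary 1.** *There is a family $\mathcal G$, depending only on $\mu$ and $K$, with which `ROUTE` satisfies*

$$
\limsup_{\delta\to0}\frac{\mathbb E[T]}{\log(1/\delta)}\lesssim V_k(M)+H_1
$$

*whenever $\Delta_{\min}>0$. This is optimal up to a universal constant on every interior instance.*

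The price of fine-tuning can be forced on top of any instance.

**Theorem 3.** *Fix an interior instance, $d\ge1$, and $\delta$. There are $\theta\in(0,1/2]$ and a set $\mathcal P$ of at most $e^d$ interior instances with a common context law, gaps $(1-\theta)\Delta_i$, and matrix $M/(1-\theta)$, such that for every $k$ and every $\delta$-PAC algorithm,*

$$
\max_{P\in\mathcal P}\mathbb E_P[T]\gtrsim(V_k(M)+H_1)L_0+\min\big\{\sqrt{dHL_0},\ HL_0\big\}.
$$

Now run `ROUTE` with the null model and the true models of $\mathcal P$. Theorem 1 matches this bound up to a constant when $\log(1/\delta)\ge R\log(KR)$, which is the precise meaning of (2). For larger $\delta$, it matches within a factor $O(R\log(KR))$.

### 4.3 Comparison with Benchmarks

**A fixed proxy.** Let $y_i$ be a standardized score having correlation $\rho_i$ with $X_i$, and take $s=0$. Then $e_i\le\operatorname{Var}(X_i)(1-\rho_i^2)$, and (7) gives

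$$
\mathbb E[T]\lesssim L\sum_i\frac{\operatorname{Var}(X_i)(1-\rho_i^2)}{\Delta_i^2}+H_1\bar L.
$$

This is a distribution-free counterpart of the `PROBE` guarantee for bounded rewards.

**Additional calls.** The quantity $V_k(M)$ falls like $1/k$ until $k$ reaches $\operatorname{tr}(M)/\|M\|$. Up to that point, calls replace pulls in the terms of order $\Delta^{-2}$, without changing the order of the total number of calls. When conditional variances are constant, as in a jointly Gaussian model, $M$ has rank one and the effect is absent.

For an example, let all gaps equal $\Delta$. Suppose arm $i$ is a fair coin on a set of contexts of mass $a$, called its audience, and is determined by the context elsewhere.

| Audiences | $4\Delta^2\operatorname{tr}M$ | $4\Delta^2\lVert M\rVert$ |
|---|---|---|
| Identical | $Ka$ | $Ka$ |
| Independent | $Ka$ | $a+(K-1)a^2$ |
| Disjoint | $Ka$ | $a$ |

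For binary rewards with means near $1/2$, the best proxy has $1-\rho^2\approx a$. With independent audiences and $k,K\ge1/a$, routing therefore improves the factor $1-\rho^2$ to order $(1-\rho^2)^2$. With disjoint audiences and $k=K$, it beats the control-variate oracle by a factor of order $K$. Both statements concern small $\Delta$, for which $H_1$ is of lower order.

**Fine-tuning.** For small $\delta$, let $T_0=H\log(1/\delta)$ be the proxy-free cost. Suppose the best model would reduce it to $\omega T_0$. Learning that model online costs only a constant factor when $d\lesssim\omega^2T_0$. When $d\gtrsim T_0$, no saving beyond a constant factor can be guaranteed, even if some model predicts every reward exactly.

## 5. Conclusion

The control-variate oracle measures how many proxy calls identification requires. The required number of real pulls is governed by an eigenvalue and can be far smaller. Refining a shared proxy online adds the geometric mean of its description length and the proxy-free cost.

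The results are theoretical, and the constants are not optimized. The training step searches over the model family, so a version based on a regression oracle would be useful. It also remains open how much of the term $R\log(KR)$ is needed at moderate confidence.

# Appendix

## A. Proof of Theorem 1

We use the following guarantee, proved in Section A.1.

**Lemma 1.** *Fix any instance and any $g\in\mathcal G$, with $\Sigma$ as in Section 3.1. With probability at least $1-\eta$, `Estimate` returns $|\hat p_i-p_i|\le\varepsilon_i$ for all $i\in A$, and its number of pulls is at most a universal constant times*

$$
\ell V_k(\Sigma)+\ell\sum_{i\in A}\frac{e_i(g)}{\varepsilon_i^2}+\sum_{i\in A}\frac{\ell+\log(1/\varepsilon_i)}{\varepsilon_i}+\sqrt{d(g)\,\ell\sum_{i\in A}\varepsilon_i^{-2}}.
$$

**Correctness.** Attempt $t$ returns a wrong answer only if its verification call returns an inaccurate estimate. The total probability of this is at most $\sum_t\delta/(2t^2)\le\delta$.

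**Exploration.** Consider an attempt without its cap. Call it *clean* if every call satisfies the conclusion of Lemma 1. This has probability at least $1-\sum_r1/(20r^2)-\delta/2\ge3/4$.

In a clean attempt we maintain an invariant: for each inactive arm $j$, the numbers $p_j$ and $\hat p_j$ are both above $p_{(m)}$ or both below $p_{(m+1)}$. Given the invariant, replacing the inactive means by their estimates changes neither order statistic. Order statistics are $1$-Lipschitz in the maximum norm. Hence in round $r$ the estimates of $\Delta_{\min}$ and of each active gap have error at most $2\cdot2^{-r}$.

If the stopping test succeeds in round $r$, every gap is at least $2\cdot2^{-r}$. Otherwise $\Delta_{\min}<6\cdot2^{-r}$, and a deactivated arm has $\Delta_j\ge8\cdot2^{-r}$. Its distance from $[p_{(m+1)},p_{(m)}]$ is $\Delta_j-\Delta_{\min}>2\cdot2^{-r}$, which preserves the invariant. The arms with the smallest gap remain active, and every arm that remains active has $\Delta_i<12\cdot2^{-r}$.

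It follows that an arm active in round $r$ satisfies $2^r\le24/\Delta_i$, that there are at most $R$ rounds, and that

$$
\Delta_i/96\le\varepsilon_i^*\le\Delta_i/8.
$$

For a top arm $i$ and any arm $j$ outside the top set, $p_i-p_j\ge\max\{\Delta_i,\Delta_j\}>2\varepsilon_i^*+2\varepsilon_j^*$. A clean attempt therefore returns an answer.

**Sample complexity.** In every call, $\Sigma$ is entrywise at most $96^2$ times a principal submatrix of $M^g$. The entries are nonnegative, so $\|\Sigma\|\lesssim\|M^g\|$.

During exploration, $\ell\lesssim\log(KR)$. Over the rounds in which arm $i$ is active, $\sum_r4^r\lesssim\Delta_i^{-2}$ and $\sum_r2^r\lesssim\Delta_i^{-1}$. Summing Lemma 1 over rounds, with Cauchy–Schwarz for its last term, bounds the exploration cost by a constant times

$$
\Big(\frac{\operatorname{tr}M^g}{k}+E(g)+R\|M^g\|+RH_1\Big)\log(KR)+\sqrt{d(g)HR\log(KR)}.
$$

Verification has $\ell\lesssim L+\log t$. Write $\mathcal B(g)$ for the right side of (7). A clean attempt then takes at most $c_0(1+L^{-1}\log t)\mathcal B(g)$ pulls, for a universal constant $c_0$.

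The null model has $\mathcal B\le3H\bar L$, so it suffices to treat models with $\mathcal B(g)\le3H\bar L$. Let $t^*$ be the first integer with $2^{t^*}\ge c_1\mathcal B(g)$, where $c_1\ge16$. Since $H\le K4^R$, we have $\log t^*\lesssim L+\log\log c_1$. For a large universal $c_1$, a clean attempt thus fits within its cap at $t^*$, and hence at every later $t$. Each such attempt stops with conditional probability at least $3/4$, so

$$
\mathbb E[T]\le\sum_{t\le t^*}2^t+\sum_{t>t^*}2^t4^{-(t-t^*)}\le3\cdot2^{t^*}\lesssim\mathcal B(g).\qquad\blacksquare
$$

### A.1 Proof of Lemma 1

The definitions give

$$
\frac{b_i^2}{48N_i}\ge\ell+\log|\mathcal F_i(g)|,\qquad B^2\ge\sum_ib_i^2\ge48\ell N.\tag{8}
$$

In particular, the null model is always a candidate. We need one more lemma, proved in Section A.2.

**Lemma 2.** *Fix $B$, a model $h$, and an arm $i$. If the estimates use $a\ge b_i$ pulls, then*

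$$
\Pr\big(\exists f:\ \hat n_i^{2\gamma}(h,f)<n_i^\gamma(h,f)\big)\le\exp\Big(-\ell-\frac{(a-b_i)\,n_i^\gamma(h)}{64N_i}\Big)\quad(\gamma\le4),\tag{9}
$$

$$
\Pr\big(\hat n_i^\gamma(h)>n_i^{2\gamma}(h)\big)\le e^{-\ell}\quad(\gamma\le8).\tag{10}
$$

Fix one value of $B$ in the doubling loop.

**Training.** For each model $h$, let

$$
U(h)=\sum_in_i^4(h)\,\mathbf 1\{\hat n_i^8(h)<n_i^4(h)\},\qquad\lambda=\frac B{64N}.
$$

By (9), the $i$th indicator has mean at most $\exp(-\ell-\lambda n_i^4(h))$. The indicators are independent, so $\mathbb Ee^{\lambda U(h)}\le(1+e^{-\ell})^K\le e$. Apply Markov's inequality and $\sum_he^{-d(h)}\le1$. Outside an event of probability $3e^{-\ell}$, every model satisfies $U(h)\le(d(h)+\ell)/\lambda$. By (8), this is at most $66B$ for every candidate.

By (10), outside an event of probability $Ke^{-\ell}$, we also have $\hat n_i^8(g)\le n_i^{16}(g)$ for all $i$. If $g$ is a candidate, the choice of $\hat g$ now gives

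$$
\sum_in_i^4(\hat g)\le\sum_i\hat n_i^8(\hat g)+U(\hat g)\le\sum_in_i^{16}(g)+66B.\tag{11}
$$

**Certification and measurement.** Condition on $\hat g$. Apply (9) with $\gamma=1$ and (10) with $\gamma=2$ to the fresh sample. Outside an event of probability $2Ke^{-\ell}$,

$$
n_i^1(\hat g,f_i)\le n_i\le n_i^4(\hat g)\quad\text{for all }i.\tag{12}
$$

Since $v_i$ is nonincreasing in $n$, this implies $v_i(\hat g,f_i,n_i)\le1/N_i$. If step 4 runs, (6) bounds each error by $\varepsilon_i/2+\varepsilon_i/15$, outside an event of probability $2Ke^{-\ell}$.

**Number of doublings.** The sample version of $v_i$ is at most $1/n$, so $n_i\le b_i+4N_i$ always. The check therefore passes once $B\ge N$. Since $N_i\le b_i/\varepsilon_i$, at most $\log_2(4/\min_i\varepsilon_i)$ values of $B$ are used. Each contributes failure probability at most $8Ke^{-\ell}$, for a total of at most $\eta$.

**Cost.** Take a prediction attaining $e_i(g)$ and round its coefficients to obtain $f\in\mathcal F_i(g)$. Rounding changes the prediction by at most $\sqrt{\varepsilon_i}$ in $L^2(\mu)$. Hence

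$$
\mathbb E[(X_i-f)^2\mid C]\le2s_i^2+\zeta_i,\qquad\zeta_i\ge0,\quad\mathbb E\zeta_i\le2(e_i(g)+\varepsilon_i).
$$

By (5),

$$
16N_i\,v_i(g,f,n)\le\frac{256\,\ell V_k(\Sigma)}B+\frac{32N_i(e_i(g)+\varepsilon_i)}n.
$$

When $B\ge512\ell V_k(\Sigma)$, this yields $n_i^{16}(g)\le b_i+128N_i(e_i(g)+\varepsilon_i)$. By (11) and (12), the check passes as soon as $B$ is at least

$$
B^*=\max\Big\{\sum_ib_i,\ \sqrt{d(g)N},\ 512\,\ell V_k(\Sigma),\ 128\sum_iN_i(e_i(g)+\varepsilon_i)\Big\}.
$$

Each pass uses $O(B)$ pulls and the last has $B\le2B^*$. The total is $O(B^*)$, which is the stated bound. $\blacksquare$

### A.2 Proof of Lemma 2

We use the multiplicative Chernoff bounds for the average $\bar Y$ of $a$ i.i.d. variables in $[0,1]$ with mean $\nu$. They state that $\Pr(\bar Y\le\nu/2)\le e^{-a\nu/8}$, and that $\Pr(\bar Y\ge\tau)\le e^{-a\tau/6}$ for $\tau\ge2\nu$. We apply them to

$$
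Y(n)=\frac{n(X_i-f(C))^2}{n+Bw_i}\in[0,1].
$$

For (9), fix $f$ and let $n=n_i^\gamma(h,f)$. The event is impossible unless $n\ge2b_i$. In that case, minimality of $n$ gives $\mathbb EY(n/2)>n/(2\gamma N_i)$. The sample version of $v_i$ is nonincreasing in the level, so the event implies $\bar Y(n/2)\le n/(4\gamma N_i)$. Its probability is at most

$$
\exp\Big(-\frac{an}{16\gamma N_i}\Big)\le\exp\Big(-\frac{b_i^2}{32N_i}-\frac{(a-b_i)\,n_i^\gamma(h)}{64N_i}\Big).
$$

A union bound over $f$, together with (8), proves (9).

For (10), let $f$ attain $n=n_i^{2\gamma}(h)$. Then $\mathbb EY(n)\le n/(2\gamma N_i)$, while the event implies $\bar Y(n)>n/(\gamma N_i)$. Its probability is at most $\exp(-an/(6\gamma N_i))\le\exp(-b_i^2/(48N_i))\le e^{-\ell}$. $\blacksquare$

## B. Omitted Proofs

### B.1 Proof of Proposition 1

If $q_i=0$, then $s_i=0$ almost surely and (5) is immediate. Otherwise,

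$$
\frac{s_i^2}{\varepsilon_i^2w_i}=\frac{s_i^2}{\varepsilon_i^2kq_i}+\frac{s_i}{\varepsilon_iku_i}\sum_{l=2}^kz_{J_l}.
$$

Since $\mathbb E[z_{J_l}\mid C]=\sum_ju_js_j/\varepsilon_j$, taking expectations proves the identity in (5). The inequality follows from the choices of $q$ and $u$.

Let $\phi$ be a bounded function of the context, the reward, and the arms in the other slots. Summing over the $k$ slots shows that, for one routed unit,

$$
\mathbb E[\mathbf 1\{i\text{ is pulled and retained}\}\,\phi]=\mathbb E[w_i\phi],
$$

where the right side refers to a direct pull. The sum in (3) therefore has mean $\mathbb E[X_i-f(C)]$, so $\hat p_i$ is unbiased. Its $B+n$ independent terms are bounded by $1/n$ in absolute value, and their second moments add up to $v_i(g,f,n)$. Bernstein's inequality gives (6). $\blacksquare$

### B.2 Proof of Theorem 2

Since $Q\ge T$, we may assume $\mathbb E[T]<\infty$. Define

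$$
W_i(c)=\sum_t\Pr(T\ge t,\ i\text{ is pulled at step }t\mid C_t=c),
$$

and let $Q_i$ be the expected number of slates containing arm $i$. Both the decision to continue and the slate precede $C_t$. Hence

$$
\sum_iW_i(c)=\mathbb E[T],\qquad W_i(c)\le Q_i,\qquad\sum_iQ_i=\mathbb E[Q].\tag{13}
$$

**Change of measure.** Change the conditional law of arm $i$ so that the original answer becomes wrong. Let $D(c)$ be the Kullback–Leibler divergence of the original conditional law relative to the new one. Then

$$
\mathbb E[W_i(C)D(C)]\ge L_0.\tag{14}
$$

Indeed, by the chain rule, the left side bounds the divergence between the transcripts up to time $\min\{T,t\}$. Apply data processing to the event that the original answer is returned by time $t$, and let $t\to\infty$. The resulting binary divergence is at least $\operatorname{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))\ge L_0$, as in Kaufmann et al. (2016).

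**The term $H_1$.** For an arm outside the top set, replace its reward by $1$ with probability $\pi$. Then $D\le\log(1/(1-\pi))$. The original answer becomes wrong once $1/(1-\pi)>1+\Delta_i/(1-p_{(m)})$. Letting $\pi$ decrease to this threshold in (14) gives $4\Delta_i\,\mathbb EW_i\ge L_0$. For a top arm, replace the reward by $0$ and use $p_{(m+1)}\ge1/4$ in the same way. Summing over arms gives $L_0H_1\le4\,\mathbb E[T]$.

**A variance constraint.** Let $n_i=L_0/\Delta_i$. We claim that

$$
\Gamma_i:=\mathbb E\Big[\frac{\sigma_i^2}{W_i+n_i}\Big]\le\frac{4\Delta_i^2}{L_0}.\tag{15}
$$

Suppose not. Multiply the conditional law of $X_i$ by $1+h(C)(X_i-\mathbb E[X_i\mid C])$, where

$$
h=\pm\frac{2\Delta_i}{\Gamma_i(W_i+n_i)}.
$$

Then $|h|\le1/2$, so the result is a valid conditional law. The mean moves by $\mathbb E[h\sigma_i^2]=\pm2\Delta_i$, and one choice of sign makes the original answer wrong. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we have $D\le h^2\sigma_i^2$. Thus $\mathbb E[W_iD]\le4\Delta_i^2/\Gamma_i<L_0$, contradicting (14).

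**The eigenvalue and the trace.** For a unit vector $u$, Cauchy–Schwarz, (13), and (15) give

$$
u^\top Mu=\mathbb E\Big[\Big(\sum_i\frac{u_i\sigma_i}{\Delta_i}\Big)^2\Big]\le(\mathbb E[T]+L_0H_1)\sum_i\frac{u_i^2\Gamma_i}{\Delta_i^2}\le\frac{20\,\mathbb E[T]}{L_0}.\tag{16}
$$

Similarly, $W_i\le Q_i$ and (15) give $M_{ii}\le4(Q_i+n_i)/L_0$. Summing, and using $L_0H_1\le4\,\mathbb E[Q]$, yields $\operatorname{tr}M\le20\,\mathbb E[Q]/L_0$. The last claim follows from $V_k(M)\le\operatorname{tr}(M)/k+\|M\|$. $\blacksquare$

### B.3 Proof of Corollary 1

The space $L^2(\mu)$ is separable. Choose $\mathcal G$ to be a countable dense set of tuples $(y_i,s_i)_i$ of $[0,1]$-valued functions, with any admissible finite description lengths. Along a sequence of models converging to the true model, $M^g\to M$ and

$$
e_i(g)\le\mathbb E\big[(y_i-\mathbb E[X_i\mid C])^2\big]+\mathbb E|s_i^2-\sigma_i^2|\to0.
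$$

For each fixed model, divide (7) by $\log(1/\delta)$ and let $\delta\to0$. Then pass to the limit along the sequence. Optimality follows from Theorem 2. $\blacksquare$

### B.4 Proof of Theorem 3

**Construction.** Let $\theta=\min\{1/2,\sqrt{d/(HL_0)}\}$ and $I=\{i:\Delta_i\le\theta/16\}$. For $i\in I$, let $t_i=\lfloor\theta L_0/(16\Delta_i)\rfloor\ge1$. Choose a multiple of four $D_i$ in the interval $[\theta t_i/(2\Delta_i),\ \theta t_i/\Delta_i)$, which has length at least eight. Then

$$
D_i\ge8t_i,\qquad\frac{\theta t_i}{D_i}>\Delta_i,\qquad\frac{t_i^2}{D_i}\le\frac{L_0}8,\qquad\frac{\theta^2L_0}{64\Delta_i^2}\le D_i\le\frac{\theta^2L_0}{16\Delta_i^2}.\tag{17}
$$

Extend the context by independent variables $\xi\sim\operatorname{Bernoulli}(\theta)$ and $O_i$ uniform on $[D_i]$ for $i\in I$. When $\xi=0$, rewards follow the original instance. When $\xi=1$, arm $i\in I$ pays $x_i(O_i)$, where $x_i\in\{0,1\}^{D_i}$ has exactly $D_i/2$ ones. The other arms then pay $1/2$.

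Let $\mathcal P$ contain all choices of these vectors. By (17), $|\mathcal P|\le2^{\sum_iD_i}\le e^d$. Every member has means $(1-\theta)p_i+\theta/2$ and zero conditional variance when $\xi=1$. It is therefore interior and has the stated gaps and matrix.

**Revealing the vectors.** Draw a member of $\mathcal P$ uniformly, and let $\bar T$ be the resulting expected number of pulls, which we may assume finite. Let $Z_i$ count the distinct entries of $x_i$ that are revealed. A step can reveal an entry only if $\xi=1$, so $\sum_{i\in I}\mathbb EZ_i\le\theta\bar T$.

We claim that $\mathbb EZ_i\ge D_i/16$. Otherwise, by Markov's inequality, the event

$$
\mathcal A=\{\text{the original answer is returned and }Z_i\le D_i/4\}
$$

has probability at least $3/4-\delta\ge1/2$. Now draw $x_i$ uniformly with $D_i/2\pm t_i$ ones instead. By (17), one sign makes the original answer wrong, and $\mathcal A$ then has probability at most $\delta$. The binary divergence between the two probabilities is at least $\frac12\log(1/\delta)-\log2=L_0/2$.

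Under either prior, exchangeability lets us generate newly revealed entries by drawing from an urn without replacement, independently of all other randomness. The event $\mathcal A$ depends on this urn only through its first $D_i/4$ draws.

During those draws, the conditional probability of a one lies in $[1/3,2/3]$ under the first prior. Under the second it differs by at most $4t_i/(3D_i)\le1/6$. The chain rule and $\operatorname{kl}(x,y)\le(x-y)^2/(y(1-y))$ bound the divergence between the draws by

$$
\frac{D_i}4\cdot\frac{16t_i^2}{9D_i^2}\cdot\frac{36}5=\frac{16t_i^2}{5D_i}\le\frac{2L_0}5.
$$

This contradicts data processing and proves the claim.

**Conclusion.** The claim and (17) give $\theta L_0\sum_{i\in I}\Delta_i^{-2}\le1024\,\bar T$. For the remaining arms, Theorem 2 gives

$$
\theta L_0\sum_{i\notin I}\Delta_i^{-2}\le16L_0H_1\le64\,\bar T.
$$

Hence $\bar T\ge\theta HL_0/1088\gtrsim\min\{\sqrt{dHL_0},HL_0\}$. Theorem 2 also gives $\bar T\gtrsim(V_k(M)+H_1)L_0$. Averaging the two bounds completes the proof. $\blacksquare$

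## C. Slates That Depend on a Free Signal

A cheap signal $S$, such as a user segment, may be available before the slate is chosen. Suppose that $S$ is a function of $C$. Let $\bar\sigma_i^2=\mathbb E[\sigma_i^2\mid S]$ and $\bar s_i^2=\mathbb E[s_i^2\mid S]$. Define $\bar M$, $\bar M^g$, and $\bar\Sigma$ from these as before. If $S$ is constant, $\bar M$ has rank at most one and $\|\bar M\|=\operatorname{tr}M$.

**Proposition 2.** *Suppose that slates of size at most $k$ may depend on $S$. On interior instances, every $\delta$-PAC algorithm has*

$$
\mathbb E[T]\gtrsim\big(\|\bar M\|/k+\|M\|+H_1\big)L_0.
$$

*A variant of `ROUTE` satisfies Theorem 1 with $(\operatorname{tr}M^g)L/k$ replaced by $\|\bar M^g\|\bar L/k$.*

*Proof.* The bounds on $H_1$ and $\|M\|$ in Section B.2 are unchanged. In (13), we now have $W_i(C)\le Q_i(S)$ with $\sum_iQ_i(S)\le k\,\mathbb E[T]$. Thus $\Gamma_i\ge\mathbb E[\bar\sigma_i^2/(Q_i(S)+n_i)]$. Repeating (16) with $\bar\sigma_i$ and $Q_i(S)$ gives $\|\bar M\|\le20k\,\mathbb E[T]/L_0$.

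For the upper bound, let $\Sigma_k=\bar\Sigma/k+(1-1/k)\Sigma$, and choose $u>0$ with $\Sigma_ku\le\|\Sigma_k\|u$. Fill slots with probabilities $q_j(S)\propto u_j\bar s_j/\varepsilon_j$, discarding the routed outcome if all of these vanish. Define $z_j$ and $w_j$ as before. The first term in (5) becomes $(\bar\Sigma u)_i/(ku_i)$, so

$$
\frac1{\varepsilon_i^2}\mathbb E\Big[\frac{s_i^2}{w_i}\Big]=\frac{(\Sigma_ku)_i}{u_i}\le\frac{\|\bar\Sigma\|}k+\|\Sigma\|.
$$

The proof of (6) applies after conditioning on $S$. Appendix A uses the routing rule only through (5) and (6). It therefore applies with $\|\bar\Sigma\|\lesssim\|\bar M^g\|$ in each of the at most $R+1$ calls of a clean attempt. $\blacksquare$
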